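# Sharp minimax rates for a density and its derivatives in the GARCH-type model with a black-box proxy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Wei studied the $L^p$-risk for the derivative of the density of $\sigma^2$ in the model $S=\sigma^2Z$, where $Z$ is a product of $\nu$ uniform variables. We suppose that each of $n$ i.i.d. observations comes with a proxy $V$ satisfying $|\ln(\sigma^2/V)|\le\delta$. The noise $Z$ is independent of $(\sigma^2,V)$, and the proxy error is otherwise arbitrary. We determine the minimax $L^p$-rate over Besov balls $B^s_{r,q}$ with $s>1/r$, up to constants if $r\ge p$ and up to $(\ln n)^2$ if $r<p$. This is done for products of uniforms with every $\delta\le1$, and for Gaussian and other smooth innovations with $\delta=n^{-\gamma}$. In the latter case the rate is polynomial for every $\gamma>0$. For $r\geq p$ its exponent is a staircase in $\gamma$ with infinitely many steps, and the $\ell$th step is the rate of the model with $\ell$ uniform factors. For $r\ge p$ and $\delta=n^{-\gamma}$, knowing only $E\ln Z$ and a moment bound for $\ln Z$ adds exactly $\delta^2$ to this rate.

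**Keywords:** Wavelets; GARCH-type model; Deconvolution; Proxy; Minimax rate; Besov spaces

## 1 Introduction

In the GARCH-type model
$$S=\sigma^2Z,$$
a volatility $\sigma^2$ is multiplied by an independent positive noise $Z$. The density $f$ of $\sigma^2$ is unknown and supported in $[0,1]$, and the aim is to recover $f$ or a derivative $f^{(m)}$.

Uniform $Z$ gives Vardi's multiplicative censoring [21]. For a product of $\nu$ uniforms, Chesneau [6] estimated $f$ and Prakasa Rao [17] estimated $f'$ in $L^2$. Cao and Wei [4] treated $f'$ in $L^p$. When $f^{(m)}$ has smoothness $s$, the basic rate in these papers is
$$n^{-\frac{s}{2s+2m+2\nu+1}}.\tag{1}$$
In volatility models, however, $Z$ is usually the square of a Gaussian or Student variable. Deconvolution then gives only logarithmic rates under finite smoothness [2, 7, 10, 20].

One often has more information than $S$, such as a forecast of $\sigma^2$ made before the noise is drawn. Its error may be biased and may depend on $\sigma^2$ in an unknown way. We ask how much such a proxy is worth. The data are i.i.d. copies $(S_i,V_i)$, $1\le i\le n$, of $(S,V)$, where $Z$ is independent of $(\sigma^2,V)$ and
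$$|\ln(\sigma^2/V)|\le\delta\quad\text{almost surely}.\tag{2}$$
Accuracy is measured by
$$\mathcal R_n(\delta)=\inf_{\hat f}\sup_{\mathcal P_\delta}\big(E\|\hat f-f^{(m)}\|_p^p\big)^{1/p},$$
where $\mathcal P_\delta$ consists of all laws of $(\sigma^2,V)$ that satisfy (2) and have $f$ in a ball of $B^{s+m}_{r,q}$, with $s>1/r$.

For smooth noise, $r\ge p$ and $\delta=n^{-\gamma}$, our main result is
$$\mathcal R_n(\delta)\sim\max_{\ell\ge0}\ \min\Big\{n^{-\frac{s}{2s+2m+2\ell+1}},\ \delta^{\frac{\ell s}{s+m+\ell}}\Big\}.$$
So a proxy makes Gaussian innovations behave like a product of finitely many uniforms. Every rate in (1) occurs on an interval of values of $\gamma$, and one factor is removed as $\delta$ passes each of $\dots,n^{-1/6},n^{-1/4},n^{-1/2}$. We also solve the problem for the noise of [4], where the endpoint of $Z$ changes the answer. Further theorems concern an unknown noise law, proxy errors bounded only in mean (for $L^1$-loss), and an unknown $\delta$.

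Earlier work on deconvolution with a second measurement [15] or with a vanishing error [5, 8] uses errors independent of the signal. Our formulation follows the structure-agnostic viewpoint of Balakrishnan, Kennedy and Wasserman [1]. Correcting a pilot estimate by a Taylor expansion is a known idea. First-order corrections appear in [14] for the distribution of a treatment effect and in [22] for regression on an estimated covariate. Higher-order corrections for finite-dimensional parameters appear in [3, 12], and [12] also estimates the required cumulants from residuals. Our lower bounds use moment matching in the spirit of [11, 13]. To our knowledge, the minimax rate for a latent density under (2) has not been determined before.

Section 2 introduces the function class and the estimators, and Sect. 3 states the theorems. Auxiliary lemmas occupy Sect. 4, and the theorems are proved in Sect. 5.

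## 2 Besov ball and estimators

We write $A\lesssim B$ if $A\le CB$, and $A\sim B$ if also $B\lesssim A$. Constants may depend on the fixed parameters, the wavelet and the noise law, but never on $n$, $\delta$ or the law of $(\sigma^2,V)$. All statements hold for $n\ge n_0$, where $n_0$ is such a constant.

### 2.1 Besov ball

Fix an integer $m\ge0$ and numbers $1\le p<\infty$, $1\le r,q\le\infty$, $s>1/r$. Put
$$\theta=\min\{1,r/p\},\qquad s'=s-(1/r-1/p)_+,$$
so that $s\theta\le s'\le s$. The class $\mathcal P_\delta$ consists of the laws satisfying (2) for which $\operatorname{supp}f\subseteq[0,1]$ and $\|f\|_{B^{s+m}_{r,q}(\mathbb R)}\le M$. We assume $M\ge M_0$, where $M_0=M_0(s,m,r,q)$ is fixed in Sect. 4.

Let $\phi,\psi\in C^\kappa$ be a Daubechies scaling function and wavelet, with $\kappa>s+m+K$ and $K$ as in Sect. 2.2. Write $\phi_{j,k}=2^{j/2}\phi(2^j\cdot-k)$, and similarly for $\psi$. Let $\Omega_j$ be the set of the $O(2^j)$ indices $k$ for which the support of $\phi_{j,k}$ or $\psi_{j,k}$ meets $[0,1]$. Set
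$$\alpha_{j,k}=\langle f^{(m)},\phi_{j,k}\rangle,\qquad\beta_{j,k}=\langle f^{(m)},\psi_{j,k}\rangle,\qquad P_jg=\sum_k\langle g,\phi_{j,k}\rangle\phi_{j,k}.$$

We use the following standard facts [16, 18].

(i) $B^t_{r,q}$ embeds in $L^\infty$ for $t>1/r$. In particular $\|f\|_\infty\lesssim1$.

(ii) Differentiation maps $B^t_{r,q}$ boundedly into $B^{t-1}_{r,q}$, and multiplication by a $C_c^\infty$ function is bounded on $B^t_{r,q}$.

(iii) $\|g\|_{B^t_{r,q}}\lesssim\|g\|_r^{1-t/i}\|g\|_{W^i_r}^{t/i}$ for integers $i>t>0$.

(iv) For $|t|<\kappa$ and $j\ge0$, $\|(\langle g,\psi_{j,k}\rangle)_k\|_{l_r}\lesssim2^{-j(t+1/2-1/r)}\|g\|_{B^t_{r,q}}$. The same holds for $\phi$ when $j=0$.

(v) $\|\sum_kd_k\psi_{j,k}\|_p\lesssim2^{j(1/2-1/p)}\|d\|_{l_p}$, and likewise for $\phi$.

### 2.2 Estimators

Pass to logarithms:
$$X=\ln\sigma^2,\quad W=\ln V,\quad u=X-W,\quad\varepsilon=\ln Z,\quad R=\ln(S/V)=u+\varepsilon.$$
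The pair $(W,R)$ is observed. We work under one of two conditions.

**(A)** $K\ge1$ is an integer and $0<\delta\le n^{-1/(2K)}$. The noise satisfies $E|\varepsilon|^{2K}<\infty$ and has a positive density $f_\varepsilon\in C^K$ with $\int(f_\varepsilon^{(\ell)})^2/f_\varepsilon<\infty$ for $\ell\le K$. Here we put $I_\ell=1$.

**(B)** $Z$ is a product of $\nu$ independent uniform variables on $[0,1]$, and $0<\delta\le1$. Here we put $K=\nu$ and $I_\ell=\int_\delta^2t^{\nu-1-2\ell}\,dt$.

Call the noise *smooth* if it meets the requirements of (A) for every $K$. Squared Gaussian, gamma, squared Student and log-normal $Z$ are smooth. Indeed, $f_\varepsilon^{(\ell)}(x)/f_\varepsilon(x)$ is a polynomial in $e^x$ in the first two cases, is bounded in the third, and is a polynomial in $x$ in the fourth. Under (B),
$$I_\ell\gtrsim\max\{1,\delta^{\nu-2\ell}\},\qquad I_0\sim1,\qquad I_\nu\sim\delta^{-\nu}.\tag{3}$$

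For $0<h\le1$ define the non-increasing functions
$$\omega(h)=\max_{0\le\ell\le K}h^{-\ell}\min\{\delta^\ell,(nhI_\ell)^{-1/2}\},\qquad N(h)=h^{-m}\omega(h).$$
The rate will be
$$\rho_n(\delta)=\sup_{0<h\le1}\Phi(h),\qquad\Phi(h)=\min\{N(h),\,N(h)^{1-\theta}h^{s\theta},\,h^{s'}\}.$$
Note that
$$\Phi(h)=h^{s'}\ \text{ if }\omega(h)\ge1,\qquad\rho_n(\delta)\ge\Phi(1)=N(1)\sim n^{-1/2}.\tag{4}$$
If $r\ge p$, then $\rho_n(\delta)=h_*^s$, where $h_*$ solves $N(h_*)=h_*^s$. Solving for each $\ell$ separately gives
$$\rho_n(\delta)=\max_{0\le\ell\le K}\min\Big\{(nI_\ell)^{-\frac{s}{2s+2m+2\ell+1}},\ \delta^{\frac{\ell s}{s+m+\ell}}\Big\}\qquad(r\ge p).\tag{5}$$

**Powers of the proxy error.** For $0\le\ell<K$ we estimate $u^\ell$ by $A_\ell(R)$. Under (A), let $\sum_ic_iz^i$ be the reciprocal of $\sum_iE\varepsilon^iz^i/i!$ modulo $z^K$, and take the Appell polynomial
$$A_\ell(x)=\ell!\sum_{i+l=\ell}c_i\,x^l/l!.$$
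Under (B), let $\mathcal T=(1+d/dx)^\nu$, which is the operator $T_\nu$ of [4, 6] in logarithmic coordinates. Fix $\chi\in C^\infty$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. With $t$ running over the numbers $\delta,2\delta,4\delta,\dots$ that do not exceed $1$, set
$$A_\ell=\sum_ta_t\,\mathcal T[x^\ell\chi(x/t)],\qquad a_t=t^{\nu-2\ell}/\Sigma,\qquad\Sigma=\sum_tt^{\nu-2\ell}\sim I_\ell.$$

**Coefficients.** Let $h=2^{-j}$, $k\in\Omega_j$ and $\varphi(y)=(-1)^m\psi^{(m)}(2^je^y-k)$. Then
$$\beta_{j,k}=h^{-m-1/2}E\varphi(X),\qquad\|\varphi^{(i)}\|_\infty\lesssim h^{-i}\quad(i\le K).\tag{6}$$
Moreover, $\varphi$ and its derivatives vanish at $y$ unless $e^y$ lies in an interval $\Delta=\Delta_k$ of length $O(h)$. For fixed $j$, these intervals have bounded overlap. For $1\le L\le K$ put
$$\xi_L(\varphi)=\sum_{\ell<L}\frac{\varphi^{(\ell)}(W)}{\ell!}A_\ell(R).$$

The order $L$ depends on the level. Suppose that $\omega(h)<1$. Let $L(h)$ be the least $\ell\le K$ with $\delta^\ell\le(nhI_\ell)^{-1/2}$, and put $L(h)=\infty$ if there is none. The latter can happen only under (B). By definition,
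$$h^{-\ell}(nhI_\ell)^{-1/2}\le\omega(h)\quad\text{for }\ell<L(h),\ \ell\le K,\tag{7}$$
$$(\delta/h)^{L(h)}\le\omega(h)\quad\text{if }L(h)<\infty.\tag{8}$$
In particular, $L(h)<\infty$ implies $L(h)\ge1$ and $\delta<h$. With $\varrho_W(x)=\varphi(W+x)-\sum_{\ell<\nu}\varphi^{(\ell)}(W)x^\ell/\ell!$, define
$$\xi=\begin{cases}\xi_{L(h)}(\varphi),&L(h)<\infty,\\ \xi_\nu(\varphi)+\mathcal T[\chi(\cdot/\delta)\varrho_W](R),&L(h)=\infty,\ h\ge\delta,\\ \mathcal T[\chi(\cdot/\delta)\varphi(W+\cdot)](R),&L(h)=\infty,\ h<\delta.\end{cases}\tag{9}$$

For a statistic $\xi$ with sample values $\xi^{(1)},\dots,\xi^{(n)}$, write
$$\widehat E_v\xi=\frac1n\sum_{i=1}^n\xi^{(i)}\mathbf 1\{|\xi^{(i)}|\le nv\}.$$
Set $\hat\beta_{j,k}=h^{-m-1/2}\widehat E_{h\omega(h)}\xi$, and define $\hat\alpha_{j,k}$ in the same way from $\phi$.

The linear estimator is
$$\hat f^{\rm lin}=\sum_{k\in\Omega_{j_0}}\hat\alpha_{j_0,k}\phi_{j_0,k},\qquad h_*\le2^{-j_0}<2h_*.$$
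It is well defined because $\omega(2^{-j_0})\le h_*^{s+m}<1$. The nonlinear estimator uses hard thresholding [9]:
$$\hat f^{\rm non}=\sum_{k\in\Omega_0}\hat\alpha_{0,k}\phi_{0,k}+\sum_{j=0}^{j_1}\sum_{k\in\Omega_j}\hat\beta_{j,k}\mathbf 1\{|\hat\beta_{j,k}|\ge\lambda_j\}\psi_{j,k}.$$
Here $j_1$ is the last level with $\omega(2^{-j})<1$, and $\lambda_j=\Upsilon2^{-j/2}N(2^{-j})\ln n$ for a large constant $\Upsilon$.

## 3 Results

We begin with two upper bounds and the matching lower bound.

**Theorem 3.1.** *Assume (A) or (B), and $r\ge p$. Then*
$$\sup_{\mathcal P_\delta}\big(E\|\hat f^{\rm lin}-f^{(m)}\|_p^p\big)^{1/p}\lesssim\rho_n(\delta).$$

**Theorem 3.2.** *Assume (A) or (B). For every $r\in[1,\infty]$,*
$$\sup_{\mathcal P_\delta}\big(E\|\hat f^{\rm non}-f^{(m)}\|_p^p\big)^{1/p}\lesssim(\ln n)^2\rho_n(\delta).$$

*Remark 1.* Given $\delta$, a bound on $\|f\|_\infty$ and a sufficiently regular wavelet, $\hat f^{\rm non}$ does not use $s$, $r$ or $q$. Under (A), both estimators use only $K-1$ moments of $\ln Z$, and neither upper bound needs the condition on $f_\varepsilon$.

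**Theorem 3.3.** *Assume (A) or (B). Then $\mathcal R_n(\delta)\gtrsim\rho_n(\delta)$. In particular, for $r\ge p$ the minimax risk is of the exact order (5).*

**Corollary 3.4.** *Let the noise be smooth, $r\ge p$, and $\delta=n^{-\gamma}$ with $\gamma>0$. Put $\bar s=s+m$ and*
$$\gamma_\ell^-=\frac{\bar s+\ell+1}{(\ell+1)(2\bar s+2\ell+1)},\qquad\gamma_\ell^+=\frac{\bar s+\ell}{\ell(2\bar s+2\ell+1)},\qquad\gamma_0^+=\infty.$$
*Then*
$$\mathcal R_n(\delta)\sim\begin{cases}n^{-s/(2\bar s+2\ell+1)},&\gamma_\ell^-\le\gamma\le\gamma_\ell^+,\quad\ell\ge0,\\ \delta^{\ell s/(\bar s+\ell)},&\gamma_\ell^+\le\gamma\le\gamma_{\ell-1}^-,\quad\ell\ge1.\end{cases}$$

*Remark 2.* Under (A) with $r\geq p$, the term $\ell=K$ in (5) gives $\rho_n(\delta)\ge\delta^s$. Letting $\gamma\downarrow0$ shows that, for smooth noise, no polynomial rate is possible when $\delta=n^{-o(1)}$ or when there is no proxy. Estimators that use only the proxies have risk $\gtrsim\delta^{s/(s+m+1)}$ (Sect. 5.2).

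For example, take Gaussian innovations, $m=1$, $s=2$ and $\delta=n^{-1/5}$. The $S_i$ alone give no polynomial rate, and the $V_i$ alone give at best $n^{-1/10}$. Together they give $n^{-2/11}$, which is (1) with $\nu=2$.

*Remark 3.* Under (B), $I_\ell$ has order $1$, $\ln(2/\delta)$ or $\delta^{\nu-2\ell}$ according as $\ell<\nu/2$, $\ell=\nu/2$ or $\ell>\nu/2$. For $r\ge p$ and $\delta\ge n^{-1/(2s+2m+\nu+1)}$, formula (5) has the order of (1) with $n$ replaced by $n\delta^{-\nu}$.

For $\delta=1$ and $m=1$, $\rho_n(1)$ has the exponent of [4, Theorem 3.2]. Discarding the proxies cannot reduce the minimax risk, so Theorem 3.3 also supplies the lower bound left open in [4, Remark 6]. We do not use the boundedness of the density of $S$ assumed in [4]. For $\nu\ge2$ that density tends to infinity at the origin.

The next theorem dispenses with the law of $Z$. Some normalization is needed to fix the scale of $\sigma^2$, and we prescribe $E\ln Z$.

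**Theorem 3.5.** *Let $r\ge p$ and $\delta\le n^{-1/(2K)}$. Suppose it is known only that $E\varepsilon=\mu$ and $E|\varepsilon|^{2K}\le C_*$, where $C_*>|\mu|^{2K}$. The minimax risk over $\mathcal P_\delta$ and all such noise laws is of exact order*
$$\rho_n(\delta)+\delta^2,$$
*where $\rho_n(\delta)$ is given by (5) with $I_\ell=1$.*

*Remark 4.* The term $\delta^2$ does not affect the rate if $s\le2$ or $\delta\le n^{-1/4}$, because $\rho_n(\delta)\gtrsim\max\{\delta^s,n^{-1/2}\}$.

Forecast errors are often controlled only in mean. The staircase then stops at the order of the available moment.

**Theorem 3.6.** *Assume (A) with smooth noise, and let $p=1$. Replace (2) by $E|\ln(\sigma^2/V)|^\tau\le\delta^\tau$ for a fixed $\tau\ge1$. The minimax risk is then of exact order*
$$\rho_n(\delta)+\delta^{\frac{\tau s}{s+m+\tau}}.$$

By Theorem 3.2, one can adapt to the smoothness when $\delta$ is known. One can instead adapt to $\delta$, but not to both.

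**Theorem 3.7.** *Let the noise be as in (A).*

*(a) There is an estimator, depending on $(s,r,q,M)$ and $K$ but not on $\delta$, whose maximal risk over $\mathcal P_\delta$ is $\lesssim(\ln n)^2\rho_n(\delta)$ for all $\delta\le n^{-1/(2K)}$.*

*(b) Let $r\ge p$ and $s_0>s_1>1/r$, with $M\geq M_0$ for both values of $s$. Every estimator has maximal risk $\gtrsim n^{-s_1/(2s_1+2m+2)}$ over one of the two classes given by $(s,\delta)=(s_0,n^{-1/2})$ and $(s,\delta)=(s_1,n^{-1})$. This exceeds both minimax risks by a power of $n$.*

*Remark 5.* We do not determine the exact logarithmic factor for $r<p$, or the exact rate for smooth noise when $\delta=n^{-o(1)}$.

## 4 Some lemmas

The first four lemmas serve the upper bounds.

**Lemma 4.1.** *If $E\xi^2\lesssim nv^2$, then $P\{|\widehat E_v\xi-E\xi|>Cvt\}\le2e^{-t}$ for all $t\ge1$. Consequently $E|\widehat E_v\xi-E\xi|^p\lesssim v^p$.*

*Proof.* Truncation changes the mean by at most $E\xi^2/(nv)\lesssim v$. The centred truncated variables have variance $O(nv^2)$ and are bounded by $2nv$. By Bernstein's inequality, their average exceeds $x$ in absolute value with probability at most $2\exp\{-cx^2/(v^2+vx)\}$. Take $x$ to be a large multiple of $vt$. □

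**Lemma 4.2.** *For $0\le\ell<K$ and every fixed $|u|\le\delta$,*
$$EA_\ell(u+\varepsilon)=u^\ell,\qquad EA_\ell(u+\varepsilon)^2\lesssim1/I_\ell.$$
*Under (A), the first identity holds for all real $u$.*

*Proof.* Under (A), $\sum_\ell A_\ell(x)z^\ell/\ell!=e^{xz}\sum_ic_iz^i$ modulo $z^K$. Substituting $x=u+\varepsilon$ and taking expectations of the coefficients gives $e^{uz}$. The second bound follows from the moment assumption.

Under (B), integration by parts gives $\int_{-\infty}^0(G+G')(u+x)e^x\,dx=G(u)$ for $G\in C_c^1$. Iterating yields Chesneau's identity [6],
$$E\,\mathcal TG(u+\varepsilon)=G(u),\qquad G\in C_c^\nu(\mathbb R).\tag{10}$$
This proves unbiasedness, since $\chi(u/t)=1$ and $\sum_ta_t=1$. Next,
$$|A_\ell(x)|\lesssim\sum_ta_t\,t^{\ell-\nu}\mathbf 1\{t<|x|\le2t\}+\sum_ta_t\mathbf 1\{|x|\le t\},$$
and $P\{|u+\varepsilon|\le2t\}\le P\{|\varepsilon|\le3t\}\lesssim t^\nu$. The terms of the first sum have disjoint supports, so its second moment is $\lesssim\sum_ta_t^2t^{2\ell-\nu}=1/\Sigma$. The second sum has $L^2$-norm at most a constant times
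$$\sum_ta_tt^{\nu/2}\le\Big(\sum_ta_t^2t^{2\ell-\nu}\Big)^{1/2}\Big(\sum_tt^{2\nu-2\ell}\Big)^{1/2}\lesssim\Sigma^{-1/2},$$
because $\ell<\nu$. □

**Lemma 4.3.** *Let $h=2^{-j}$.*

*(a) If $\delta\le h$ and $1\le L\le K$, then*
$$|E\xi_L(\varphi)-E\varphi(X)|\lesssim h(\delta/h)^L,\qquad E\xi_L(\varphi)^2\lesssim\sum_{\ell<L}h^{1-2\ell}/I_\ell.$$

*(b) If $\omega(h)<1$, then for $t\ge1$,*
$$P\{|\hat\beta_{j,k}-\beta_{j,k}|>Ch^{1/2}N(h)t\}\le2e^{-t}.$$
*The same holds for $\hat\alpha_{j,k}$.*

*Proof.* (a) By Lemma 4.2 and independence,
$$E[\xi_L(\varphi)\mid W,u]=\sum_{\ell<L}\varphi^{(\ell)}(W)u^\ell/\ell!.$$
By (6), this differs from $\varphi(W+u)$ by $O((\delta/h)^L)$. The difference vanishes unless $V\in\Delta$ or $\sigma^2\in\Delta$. Both events have probability $O(h)$, since $f$ is bounded and $|V-\sigma^2|\le2\delta\le2h$. This proves the first bound. The second follows from (6), Lemma 4.2 and $P\{V\in\Delta\}\lesssim h$.

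(b) By (6) and Lemma 4.1, it suffices to show that
$$|E\xi-E\varphi(X)|\lesssim h\omega(h),\qquad E\xi^2\lesssim nh^2\omega(h)^2.$$
If $L(h)<\infty$, this follows from (a), (7) and (8).

Suppose $L(h)=\infty$. Then $E\xi=E\varphi(X)$ by (10) and Lemma 4.2. The term $\xi_\nu(\varphi)$, when present, is controlled by (a) and (7). We claim that the term containing $\mathcal T$ in (9) is $O(h^{-\nu})$ and is nonzero with probability $O(h\delta^\nu)$. Its second moment is then $\lesssim h^{1-2\nu}/I_\nu\le nh^2\omega(h)^2$ by (3) and (7).

If $h\ge\delta$, Taylor's formula gives $|\varrho_W^{(i)}(x)|\lesssim h^{-\nu}\delta^{\nu-i}$ for $|x|\le2\delta$ and $i\le\nu$. The size bound follows from Leibniz's rule. The term vanishes unless $|R|\le2\delta$ and one of $V,S$ lies in $\Delta$. In that case $|\varepsilon|\le3\delta$ and $\sigma^2$ is within $O(h)$ of $\Delta$. These two events are independent and have probabilities $O(\delta^\nu)$ and $O(h)$.

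If $h<\delta$, the size bound follows directly from (6). The term vanishes unless $|\varepsilon|\le3\delta$ and $S\in\Delta$. Given any value $Z\ge e^{-3}$, the variable $S$ has a uniformly bounded density. This proves the claim. □

**Lemma 4.4.** *Let $h=2^{-j}$, and let $(d_k)_{k\in\Omega_j}$ satisfy $\|d\|_{l_r}\lesssim h^{s+1/2-1/r}$. Then $\|\sum_kd_k\psi_{j,k}\|_p\lesssim h^{s'}$. If also $\|d\|_{l_\infty}\lesssim h^{1/2}N(h)\ln n$, then*
$$\Big\|\sum_kd_k\psi_{j,k}\Big\|_p\lesssim\Phi(h)\ln n.$$
*The same holds with $\phi$ in place of $\psi$.*

*Proof.* By (v), the norm is $\lesssim h^{1/p-1/2}\|d\|_{l_p}$. We always have $\|d\|_{l_p}\lesssim h^{-1/p}\|d\|_{l_\infty}$. For $r\ge p$, Hölder's inequality gives $\|d\|_{l_p}\lesssim h^{1/r-1/p}\|d\|_{l_r}$. For $r<p$, we have $\|d\|_{l_p}\le\|d\|_{l_r}$ and $\|d\|_{l_p}\le\|d\|_{l_\infty}^{1-\theta}\|d\|_{l_r}^\theta$. These bounds give the three terms of $\Phi$. □

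We now prepare the lower bounds. Let $\pi_\delta$ be the uniform density on $[-\delta,\delta]$. Fix a $C^\infty$ density $g_0$ supported in $[-8,-1]$ and equal to a positive constant on $[-7,-2]$. The reference law of $(W,u)$ has density
$$p_0(w,u)=g_0(w)\pi_\delta(u).$$
Under this law, $\sigma^2$ has density $x^{-1}(g_0*\pi_\delta)(\ln x)$. These densities are supported in $[e^{-9},1]$ and are smooth uniformly in $0\le\delta\le1$, where $g_0*\pi_0=g_0$. Let $M_0$ be twice the supremum of their $B^{s+m}_{r,q}$-norms.

Fix a $C^\infty$ density $\eta$ supported in $[-1,1]$. Write $\eta_t=t^{-1}\eta(\cdot/t)$, with $\eta_0$ the unit mass at $0$. Let $\mathcal Z$ consist of the functions $\eta^{(\ell+1)}*\eta_t$ with $\ell\le K$ and $0\le t\le4$. Under (B), add the functions $(t-d/dx)^\nu\eta'$ with $0\le t\le1$.

All members of $\mathcal Z$ are supported in $[-5,5]$ and have integral zero. Their Fourier transforms show that none vanishes identically. Since $\mathcal Z$ is compact in every $C^i$, we have $\|\zeta^{(i)}\|_\infty\lesssim1$ and $\|\zeta^{(m)}\|_p\gtrsim1$ uniformly over $\zeta\in\mathcal Z$.

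For a function $G(w,u)$, put $\widetilde G(w,x)=\int G(w,u)f_\varepsilon(x-u)\,du$. This maps a density of $(W,u)$ to the density of the observation $(W,R)$.

**Lemma 4.5.** *Let $h\le1/10$, $y\in[-5,-4]$ and $0<b\le\min\{1,\omega(h)\}$. Under (A), assume also $h\ge\delta/4$. There are $\zeta\in\mathcal Z$, not depending on $y$, and a function $G_y$ supported in $\{|w+u-y|\le5h\}$ such that*
$$|G_y|\lesssim p_0,\qquad\int G_y(w,x-w)\,dw=b\,\zeta\Big(\frac{x-y}h\Big),\qquad\iint\frac{\widetilde G_y^2}{\widetilde p_0}\lesssim\frac1n.$$

*Proof.* First let $h\ge\delta/4$. Choose $\ell$ attaining the maximum in $\omega(h)$, so that
$$b\le(\delta/h)^\ell,\qquad b^2h^{2\ell+1}I_\ell\le1/n.$$
Set
$$G_y(w,u)=b\,h^\ell\,\eta'\Big(\frac{w-y}h\Big)\,\eta_\delta^{(\ell)}(u).\tag{11}$$
This function has the required support, and $|\eta_\delta^{(\ell)}|\lesssim\delta^{-\ell}\pi_\delta$ gives $|G_y|\lesssim p_0$. Integrating by parts $\ell$ times gives the second assertion with $\zeta=\eta^{(\ell+1)}*\eta_{\delta/h}$. Finally,
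$$\iint\frac{\widetilde G_y^2}{\widetilde p_0}\lesssim b^2h^{2\ell+1}J_\ell,\qquad J_\ell=\int\frac{(\eta_\delta^{(\ell)}*f_\varepsilon)^2}{\pi_\delta*f_\varepsilon}.$$
It remains to prove $J_\ell\lesssim I_\ell$. If $f_\varepsilon$ is positive and $C^\ell$ on $[x-\delta,x+\delta]$, then the Cauchy–Schwarz inequality and $\eta_\delta\lesssim\pi_\delta$ give
$$\frac{(\eta_\delta^{(\ell)}*f_\varepsilon)^2(x)}{(\pi_\delta*f_\varepsilon)(x)}\lesssim\Big(\eta_\delta*\frac{(f_\varepsilon^{(\ell)})^2}{f_\varepsilon}\Big)(x).\tag{12}$$
Under (A), integrating (12) gives $J_\ell\lesssim1$.

Under (B), $f_\varepsilon(-t)=t^{\nu-1}e^{-t}/(\nu-1)!$ for $t>0$, so $|f_\varepsilon^{(\ell)}(-t)|\lesssim(1+t^{-\ell})f_\varepsilon(-t)$. By (12), the region $x<-2\delta$ contributes $O(1+I_\ell)$ to $J_\ell$. For $|x|\le2\delta$ we use $|\eta_\delta^{(\ell)}*f_\varepsilon|\lesssim\delta^{-\ell}\pi_\delta*f_\varepsilon$. That region contributes at most $C\delta^{-2\ell}P\{|\varepsilon|\le3\delta\}\lesssim\delta^{\nu-2\ell}$. The region $x>2\delta$ contributes nothing. Now (3) gives $J_\ell\lesssim I_\ell$.

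Next let $h<\delta/4$, so that (B) holds. By (3),
$$b\le\omega(h)\lesssim h^{-\nu}\delta^{\nu/2}(nh)^{-1/2}.$$
Take $\zeta=(h-d/dx)^\nu\eta'$ and
$$G_y(w,u)=b\,\zeta\Big(\frac{w+u-y}h\Big)\eta_{\delta/4}(w-y).$$
On its support $|u|\le\delta/2$, and the first two assertions follow. Convolution with $f_\varepsilon$ inverts $(1-d/dx)^\nu$ on compactly supported functions. Hence
$$\widetilde G_y(w,x)=b\,h^\nu\eta'\Big(\frac{w+x-y}h\Big)\eta_{\delta/4}(w-y).$$
On the support of this function $|x|\le\delta/2$, and therefore $\widetilde p_0\gtrsim\delta^{-1}P\{|\varepsilon|\le\delta/2\}\gtrsim\delta^{\nu-1}$. It follows that $\iint\widetilde G_y^2/\widetilde p_0\lesssim b^2h^{2\nu+1}\delta^{-\nu}\lesssim1/n$. □

**Lemma 4.6.** *There is a constant $h_0\in(0,1/10]$ with the following property. Let $h\le h_0$ and $\zeta\in\mathcal Z$, and let $y_1,\dots,y_Q\in[-5,-4]$ be at least $10h$ apart. Put $F_k(x)=x^{-1}\zeta((\ln x-y_k)/h)$, extended by zero to $x\le0$. Then, for every $z\in\{0,1\}^Q$,*
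$$\Big\|\sum_kz_kF_k\Big\|_{B^{s+m}_{r,q}}\lesssim h^{-s-m}(Qh)^{1/r},\qquad\|F_k^{(m)}\|_p\gtrsim h^{1/p-m}.$$

*Proof.* The $F_k$ are supported in non-overlapping subintervals of $[e^{-6},e^{-3}]$ of length $O(h)$. So the sum has $W_r^i$-norm $O(h^{-i}(Qh)^{1/r})$ for each $i\ge0$, and (iii) gives the first bound. The second follows for small $h$ from
$$F_k^{(m)}(x)=h^{-m}x^{-m-1}\zeta^{(m)}\big((\ln x-y_k)/h\big)+O(h^{1-m}).\qquad\square$$

We also use the following form of Assouad's lemma [19, Sect. 2.7.2].

**Assouad's lemma.** Consider models indexed by $z\in\{0,1\}^Q$ with $f_z=f_*+\sum_kz_kH_k$. Suppose that the $H_k$ have non-overlapping supports and $\|H_k^{(m)}\|_p\ge d$. Suppose also that the laws of one observation have $\chi^2$-divergence at most $1/(2n)$ whenever the indices differ in one coordinate. Then every estimator satisfies
$$\max_z\big(E_z\|\hat f-f_z^{(m)}\|_p^p\big)^{1/p}\gtrsim Q^{1/p}d.$$

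## 5 Proofs of results

### 5.1 Proofs of upper bounds

*Proof of Theorem 3.1.* Let $h=2^{-j_0}$. By (iv) and Lemma 4.4,
$$\|P_{j_0}f^{(m)}-f^{(m)}\|_p\lesssim\sum_{j\ge j_0}2^{-js}\lesssim h_*^s.$$
By (v) and Lemma 4.3(b),
$$E\|\hat f^{\rm lin}-P_{j_0}f^{(m)}\|_p^p\lesssim h^{1-p/2}\,|\Omega_{j_0}|\,h^{p/2}N(h)^p\lesssim N(h_*)^p=h_*^{sp}.$$
Since $h_*^s=\rho_n(\delta)$, the theorem follows. □

*Proof of Theorem 3.2.* The condition $\omega(h)<1$ forces $nhI_0>1$, so $2^{j_1}\lesssim n$. Let $\mathcal G$ be the event that $|\hat\beta_{j,k}-\beta_{j,k}|\le\lambda_j/2$ for all $j\le j_1$ and $k\in\Omega_j$. Lemma 4.3(b) gives $P(\mathcal G^c)\lesssim n^{1-c\Upsilon}$. Truncation ensures $\|\hat f^{\rm non}\|_p\lesssim n^{m+2}$. By (4), the contribution of $\mathcal G^c$ is negligible for large $\Upsilon$.

On $\mathcal G$, a retained coefficient has $|\beta_{j,k}|\ge\lambda_j/2$ and error at most $\lambda_j/2$. A discarded coefficient has $|\beta_{j,k}|\le3\lambda_j/2$. In both cases the error is at most $\frac32\min\{|\beta_{j,k}|,\lambda_j\}$. By (iv) and Lemma 4.4, each of the $O(\ln n)$ levels contributes $O(\rho_n(\delta)\ln n)$.

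The scaling coefficients contribute $O(N(1))$. The levels beyond $j_1$ contribute $O(2^{-(j_1+1)s'})=O(\Phi(2^{-j_1-1}))$. Both are $O(\rho_n(\delta))$ by (4). □

*Proof of the upper bound in Theorem 3.5.* Let $h=2^{-j_0}$ and $L=L(h)$, and build $\varphi$ from $\phi_{j_0,k}$. Constants in this proof depend on the noise only through $\mu$ and $C_*$.

Define $c_i^*$ in the same way as $c_i$, but from the moments of
$$R-ER+\mu=\varepsilon+(u-Eu).$$
Each $c_i^*$ is a known polynomial in $ER,\dots,ER^i$. Put
$$\Theta_k=\sum_{i+l<L}\frac{c_i^*}{l!}\,E[\varphi^{(i+l)}(W)R^l].$$

We first estimate $\Theta_k$. Estimate each $ER^l$ by $\widehat E_{n^{-1/2}}R^l$, clipped to a fixed interval known to contain it. By Lemma 4.1, substitution gives bounded estimators of the $c_i^*$ with $L^p$-error $O(n^{-1/2})$.

By (7), the variable $\varphi^{(i+l)}(W)R^l$ has second moment $O(h^{3-2L})=O(nh^2\omega(h)^2)$. Thus $\widehat E_{h\omega(h)}$ estimates its mean with $L^p$-error $O(h\omega(h))$. The mean itself is $O(h^{2-L})$, and $n^{-1/2}h^{2-L}\le h\omega(h)$. The plug-in estimator $\hat\Theta_k$ therefore has $L^p$-error $O(h\omega(h))$. We use
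$$\hat f=h^{-m-1/2}\sum_k\hat\Theta_k\phi_{j_0,k}.$$

Next we identify $\Theta_k$. Write $1/Ee^{z(u-Eu)}=\sum_ie_iz^i$. Then $e_0=1$, $e_1=0$ and $|e_i|\lesssim\delta^i$. By independence, $\sum c_i^*z^i=(\sum c_iz^i)(\sum e_iz^i)$ modulo $z^K$. Applying the Taylor argument of Lemma 4.3(a) to $\varphi^{(i)}$, we obtain
$$\Theta_k=\sum_{i<L}e_i\,E\xi_{L-i}(\varphi^{(i)})=\sum_{i<L}e_i\,E\varphi^{(i)}(X)+O\big(h(\delta/h)^L\big).$$
The remainder is $O(h\omega(h))$ by (8). With $Tf=(xf)'$ taken in the sense of distributions,
$$h^{-m-1/2}E\varphi^{(i)}(X)=(-1)^i\langle(T^if)^{(m)},\phi_{j_0,k}\rangle.$$
By (ii), $(T^if)^{(m)}$ is bounded in $B^{s-i}_{r,q}$, and it is supported in $[0,1]$. Since $r\ge p$, (iv) and (v) give
$$\|P_{j_0}(T^if)^{(m)}\|_p\lesssim\sum_{j\le j_0}2^{j(i-s)}.$$
Arguing as for Theorem 3.1 and using $2^j\delta\le1$ for $j\le j_0$, we bound the risk by a constant times
$$\rho_n(\delta)+\sum_{2\le i<L}\delta^i\sum_{j\le j_0}2^{j(i-s)}\lesssim\rho_n(\delta)+\delta^2\sum_{j\le j_0}2^{j(2-s)}.$$
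If $s>2$, the last term is $O(\delta^2)$. If $s\le2$, it is at most $(j_0+1)(\delta/h)^2h^s$. This is $O(h^s)$, because (8) gives $\delta/h\le h^{(s+m)/K}$. □

*Proof of the upper bound in Theorem 3.6.* Let $\bar h=\max\{h_*,\delta^{\tau/(s+m+\tau)}\}$ and choose $h=2^{-j}\in[\bar h,2\bar h)$. Put $L=\min\{L(h),\lceil\tau\rceil\}$ and $v=h\omega(h)$. Build $\varphi_k$ from $\phi_{j,k}$, write $\Xi_k=\xi_L(\varphi_k)$, and take
$$\hat f=h^{-m-1/2}\sum_k(\widehat E_v\Xi_k)\,\phi_{j,k}.$$
Then
$$E\|\hat f-f^{(m)}\|_1\lesssim h^s+h^{-m}\sum_kE|\widehat E_v\Xi_k-E\varphi_k(X)|.$$

The Taylor remainder of $\varphi_k$ is $O((|u|/h)^L)$ for $|u|\le h$ and $O((|u|/h)^{L-1})$ for $|u|>h$. For given $(W,u)$, it is nonzero for only $O(1)$ indices $k$. Since $L-1<\tau$, Jensen's inequality and (8) give
$$\sum_k|E\Xi_k-E\varphi_k(X)|\lesssim(\delta/h)^{\min\{L,\tau\}}\le\omega(h)+(\delta/h)^\tau.$$

Write $\Xi_k'=\Xi_k\mathbf 1\{|u|\le1\}$ and $\Xi_k''=\Xi_k-\Xi_k'$. Bounded overlap and (7) give
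$$\sum_kE\Xi_k'^2\lesssim h^{2-2L}\le nh\,\omega(h)^2,$$
$$\sum_kE|\Xi_k''|\lesssim h^{1-L}E\big[|u|^{L-1}\mathbf 1\{|u|>1\}\big]\le(\delta/h)^\tau.$$
At most one of $\Xi_k'$ and $\Xi_k''$ is nonzero, so $\widehat E_v\Xi_k=\widehat E_v\Xi_k'+\widehat E_v\Xi_k''$. Hence
$$E|\widehat E_v\Xi_k-E\Xi_k|\le\sqrt{\frac{E\Xi_k'^2}n}+\frac{E\Xi_k'^2}{nv}+2E|\Xi_k''|\le v+\frac{2E\Xi_k'^2}{nv}+2E|\Xi_k''|.$$
Summing over $k$ bounds the risk by $C\{h^s+N(h)+h^{-m}(\delta/h)^\tau\}\lesssim\bar h^s$. □

*Proof of Theorem 3.7(a).* Consider the levels with $h=2^{-j}\ge1/n$, treating the scaling coefficients at level $0$ in the same way. For $1\le L\le K$ put $\varsigma_L=h^{1-L}(nh)^{-1/2}$. Let $\mathcal I_L$ be the interval with centre $h^{-m-1/2}\widehat E_{h\varsigma_L}\xi_L(\varphi)$ and radius $\Upsilon h^{1/2-m}\varsigma_L\ln n$.

Start from $0$ and project successively onto $\mathcal I_1,\dots,\mathcal I_K$. Then soft-threshold the resulting vector of level $j$ by the least amount that brings it into the $l_r$-ball of radius $CMh^{s+1/2-1/r}$, which contains $(\beta_{j,k})_k$ by (iv). Estimate all finer coefficients by zero. This procedure does not use $\delta$.

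Suppose $\omega(h)<1$, so that $\delta<h$. By Lemmas 4.1 and 4.3(a), with probability $1-O(n^{-p})$ the centre of each $\mathcal I_L$ at every such level has error at most
$$Ch^{1/2-m}\{(\delta/h)^L+\varsigma_L\ln n\}.$$
By (7) and (8), the error after projecting onto $\mathcal I_{L(h)}$ is $O(h^{1/2}N(h)\ln n)$. For $L>L(h)$,
$$(\delta/h)^L\le(\delta/h)^{L(h)}\le h^{-L(h)}(nh)^{-1/2}\le\varsigma_L.$$
For large $\Upsilon$, the later intervals therefore contain $\beta_{j,k}$, and projecting onto them cannot increase the error.

Soft-thresholding by the maximal error would bring the vector into the ball. So the last step at most doubles that error. By Lemma 4.4, the level contributes $O(\rho_n(\delta)\ln n)$, and there are $O(\ln n)$ such levels.

The levels with $\omega(h)\ge1$ include all $h<1/n$. By Lemma 4.4 and (4), together they contribute $O(\rho_n(\delta))$. On the exceptional event the loss is bounded, again by Lemma 4.4. □

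### 5.2 Proofs of lower bounds

*Proof of Theorem 3.3.* Since $N$ is non-increasing, $\Phi(h_0h)\ge h_0^s\Phi(h)$. It therefore suffices to prove $\mathcal R_n(\delta)\gtrsim\Phi(h)$ for $h\le h_0$. Under (A) we may also assume $h\ge\delta/4$. Indeed $\omega(\delta/4)\ge1$, so (4) gives $\Phi(h)\le\Phi(\delta/4)$ for smaller $h$.

Choose an amplitude $a$ and a proportion $\lambda$ by
$$a=\min\{N(h),h^s\},\quad\lambda=1\qquad\text{if }r\ge p,$$
$$a=\min\{N(h),h^{s-1/r}\},\quad\lambda=\min\{1,(h^s/a)^r\}\qquad\text{if }r<p.$$
In both cases
$$h\le\lambda\le1,\qquad a\lambda^{1/r}\le h^s,\qquad a\lambda^{1/p}=\Phi(h).$$
Moreover, $b=ah^m\le\min\{1,\omega(h)\}$.

Take $Q=\max\{1,\lfloor\lambda/(10h)\rfloor\}$ points $y_k\in[-5,-4]$ spaced $10h$ apart, so that $Qh\sim\lambda$. With the functions of Lemma 4.5, define
$$p_z=p_0+c\sum_{k=1}^Qz_kG_{y_k},\qquad z\in\{0,1\}^Q.\tag{13}$$
The $G_{y_k}$ have integral zero and non-overlapping supports. For a small constant $c$, each $p_z$ is a density satisfying (2), and $p_z\ge p_0/2$.

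The corresponding density of $\sigma^2$ is the reference density plus $cb\sum_kz_kF_k$. By Lemma 4.6, the added term has Besov norm $\lesssim c\,ah^{-s}\lambda^{1/r}\le c$. So all these laws belong to $\mathcal P_\delta$ when $c$ is small.

If $z$ and $z'$ differ only in coordinate $k$, then
$$\chi^2(\widetilde p_{z'},\widetilde p_z)\le2c^2\iint\widetilde G_{y_k}^2/\widetilde p_0\le\frac1{2n}$$
for small $c$. Assouad's lemma and Lemma 4.6 now give
$$\mathcal R_n(\delta)\gtrsim Q^{1/p}\,b\,h^{1/p-m}\sim a\lambda^{1/p}=\Phi(h).\qquad\square$$

For the claim about proxies alone in Remark 2, use (11) and (13) with $\ell=1$, $h=\delta^{1/(s+m+1)}$, $b=\delta/h$ and $\lambda=1$. Since $\int\eta_\delta'=0$, the law of $W$ does not depend on $z$. The targets for $z=(0,\dots,0)$ and $z=(1,\dots,1)$ are at distance $\gtrsim h^s$.

*Proof of Corollary 3.4.* We may take $K$ as large as we wish. By (5), the exponent of $1/n$ is $\min_\ell\max\{a_\ell,\gamma b_\ell\}$, where $a_\ell=s/(2\bar s+2\ell+1)$ decreases and $b_\ell=\ell s/(\bar s+\ell)$ increases. The minimum equals $a_\ell$ if $\gamma b_\ell\le a_\ell\le\gamma b_{\ell+1}$. It equals $\gamma b_\ell$ if $a_\ell\le\gamma b_\ell\le a_{\ell-1}$. These are the stated ranges. □

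*Proof of the lower bound in Theorem 3.5.* The noise class contains a normal law with mean $\mu$ and $E|\varepsilon|^{2K}<C_*$. For this law, Theorem 3.3 gives the term $\rho_n(\delta)$.

Now let $W\sim g_0$, $U\sim\pi_\delta$ and this normal $\varepsilon$ be independent. In one model take $X=W+U$ with noise $\varepsilon$. In another take $X=W$ with noise $\varepsilon+U$. Both are admissible for large $n$, and they produce the same observations.

Their densities of $X$ differ by $\delta^2g_0''/6+O(\delta^4)$ in $C^m$. The function $x^{-1}g_0''(\ln x)$ is nonzero and compactly supported, so its $m$th derivative is nonzero. The two targets are therefore at $L^p$-distance $\gtrsim\delta^2$. □

*Proof of the lower bound in Theorem 3.6.* The enlarged class contains $\mathcal P_\delta$, which gives the term $\rho_n(\delta)$.

Let $h=\delta^{\tau/(s+m+\tau)}$. The noise is smooth, so (A) holds with $\delta$ replaced by $h$ and $K$ replaced by $\lceil K(s+m+\tau)/\tau\rceil$. For these parameters $\omega(h)\ge1$. We can therefore construct (13) with accuracy $h$, $b=1$ and $Q=\lfloor1/(10h)\rfloor$.

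With probability $h^{s+m}$ draw $(W,u)$ from $p_z$. Otherwise take $W\sim g_0$ and $u=0$. Then $E|u|^\tau\le h^{s+m+\tau}=\delta^\tau$. The density of $\sigma^2$ is a mixture of two reference densities plus $c\,h^{s+m}\sum_kz_kF_k$, so it lies in the Besov ball for small $c$. Mixing with a common law does not increase the $\chi^2$-divergence. Assouad's lemma gives the lower bound $h^s=\delta^{\tau s/(s+m+\tau)}$. □

*Proof of Theorem 3.7(b).* Let $h=n^{-1/(2s_1+2m+2)}$, and take $Q=\lfloor1/(10h)\rfloor$ points $y_k$ as above. For a small constant $c$, the map
$$H(w)=w+cn^{-1/2}\sum_k\eta\big((w-y_k)/h\big)$$
is an increasing diffeomorphism with $|H(w)-w|\le n^{-1/2}$.

In the first model take $X\sim g_0$ and $W=H^{-1}(X)$. This law belongs to the class with $(s,\delta)=(s_0,n^{-1/2})$. Since $g_0$ is constant on $[-7,-2]$, the density of $W$ is
$$g_1(w)=g_0(w)+c\,g_0(-4)\,h^{s_1+m}\sum_k\eta'\big((w-y_k)/h\big).$$
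In the second model take $X=W\sim g_1$. By Lemma 4.6, this law belongs to the class with $(s,\delta)=(s_1,n^{-1})$, and the two targets are at distance $\gtrsim h^{s_1}$.

The law of $W$ is the same in both models. Given $W$, the two laws of $R$ differ by a shift $t$ with $|t|\lesssim cn^{-1/2}$. We have
$$\int\Big(\sqrt{f_\varepsilon(x-t)}-\sqrt{f_\varepsilon(x)}\Big)^2dx\le\frac{t^2}4\int\frac{(f_\varepsilon')^2}{f_\varepsilon}.$$
Hence the two laws of the whole sample have total variation distance at most $1/2$ for small $c$. Le Cam's two-point bound gives risk $\gtrsim h^{s_1}$ in one of the models.

By (5), the two minimax risks are of order $n^{-s_0/(2s_0+2m+2)}$ and $n^{-s_1/(2s_1+2m+1)}$. Both are smaller than $h^{s_1}$ by a power of $n$. □
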